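# Data driven semi-supervised learning with vertex noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Sharma showed that the graph used for semi-supervised learning can be learned online with regret $\tilde O(\sqrt T)$. Their analysis treats harmonic labeling, a constant number of parameters, and independent instances whose pairwise similarities have a bounded joint density. We show that one random offset per example is enough, and that for polynomial kernels one random number per instance is enough. The result holds for min-cut, for harmonic functions and for every $q$-Laplacian labeler, against an adaptive adversary. With $p$ parameters the regret is $O(\sqrt{pT\log M})$ and the cost per round is $(MT)^{O(p)}$, where $M$ is polynomial in the number of examples and the smoothness parameters. The regret bound is optimal. For min-cut, so is the order of the exponent in the running time, assuming the randomized Exponential Time Hypothesis. The main tool is a theorem that randomly rescaling the vertices of any weighted graph makes its labeling stable under arbitrary small perturbations of the edges.

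## 1 Introduction

Graph-based methods extend a few labels to many examples by asking that labels vary slowly along the edges of a similarity graph. Their accuracy depends on how the graph is built. Balcan and Sharma [1] proposed learning the graph from repeated problem instances. Their main online result (Theorems 11 and 12 of the arXiv version) is that the losses are $\frac12$-dispersed, and so learnable with regret $\tilde O(\sqrt T)$, when the similarities are smoothed.

**Problem formulation**: An instance has labeled examples $L$ and unlabeled examples $U$, with $n$ examples in all. A parameter $\rho$ determines edge weights $w_{uv}$. The labeler $A_q$ minimizes $\sum w_{uv}|f_u-f_v|^q$ subject to the given labels and predicts the sign of $f$. This is min-cut for $q=1$ [6], the harmonic method for $q=2$ [7], and $q$-Laplacian learning in general [8]. Over $T$ instances, we want to make almost as few errors as the best fixed $\rho$.

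The theorem of [1] leaves three questions. It requires randomness in all $\binom n2$ similarities of every metric, although there are only $n$ examples. Is so much needed? Its proof uses the closed form of the harmonic solution. What happens for labelers with no closed form? Finally, the loss can have exponentially many pieces, which enter either the running time or the semi-bandit regret. Can time and regret both be polynomial? We answer all three.

### 1.1 Our results

**Online learning**: In our model an adversary chooses all the similarities, and the value on each pair $(u,v)$ is then shifted by $\eta(\xi_u+\xi_v)$, where $\xi\in[0,1]^n$ has density at most $\kappa$. Our main result (Theorem 11) gives, for polynomial and Gaussian kernels and every $q\in[1,\infty)$,
$$\mathbb E[\text{regret}]=O\big(\sqrt{pT\log M}\big),$$
using $(MT)^{O(p)}$ calls to the labeler per round. Here $M$ is $\kappa n/\eta$ times factors depending on $q$ and on the range of the kernel. The adversary may be adaptive, and the Gaussian bandwidth may be arbitrarily small.

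The model contains the joint-density model of [1], as well as truncated Gaussian noise on high-dimensional features (Lemma 8). The dispersion exponent improves from $\frac12$ to $1$ (Corollary 10).

**Partial feedback**: The same regret is achievable when only one random target label per instance is revealed. If the learner sees only its own loss, regret $O(\sqrt{npT\log(MT)})$ is achievable against an oblivious adversary (Theorem 12). Neither bound involves the number of pieces.

**Lower bounds**: Regret $\Omega(\sqrt{pT\log M})$ is necessary already for $n=4$ (Theorem 14). For min-cut, time $\eta^{-\Omega(p)}$ is necessary under the randomized Exponential Time Hypothesis (Theorem 15).

**Key challenges**: The usual proof of dispersion shows that the equations defining the discontinuities have smooth coefficients. Here $n$ random numbers must control exponentially many cuts, and for general $q$ the discontinuities need not be algebraic. We instead prove stability of the labeling directly. For $q>1$ we use a Möbius symmetry of the $q$-Laplace equation, and for $q=1$ we use uncrossing of cuts.

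### 1.2 Related work

| | Labeler | Parameters | Randomness | Guarantee |
|---|---|---|---|---|
| Balcan, Sharma [1] | harmonic | constant | all similarities | regret $\tilde O(\sqrt T)$, dependence on $n$ hidden |
| Wang et al. [4] | harmonic | one | error costs, or a common offset | regret $\tilde O(n^2\sqrt T)$ |
| Sharma [5] | min-cut | one | independent on every edge | expected number of pieces |
| This paper | every $q\ge1$ | any $p$ | one number per vertex | regret $O(\sqrt{pT\log M})$, adaptive adversary |

*Learning the graph*: The two closest later works are in the table. Wang et al. [4] treat a cost-sensitive Gaussian classifier, with a further factor exponential in the parameter range, and a polynomial kernel whose similarities share one random offset. These noise models differ from ours. Sharma [5] studies the computational complexity of algorithm configuration. Appendix E.4 there bounds the expected number of changes of the min-cut along the bandwidth, for independent distances with bounded densities. That argument varies one edge while holding the others fixed, which vertex noise does not allow. Sharma and Jones [9] speed up semi-bandit feedback, with regret that still depends on the number of pieces.

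*Data-driven design and dispersion*: Gupta and Roughgarden [10] analyzed online algorithm selection on smoothed instances by discretization. Dispersion was introduced in [2] and developed in [3, 11] for algebraic and Pfaffian boundaries. With $K$ boundaries these tools give a term of order $\sqrt{T\log K}$, which is $\sqrt{nT}$ for min-cut. Haghtalab, Roughgarden and Shetty [12] developed smoothed analysis with adaptive adversaries. Our learner uses the known technique of chaining exponential weights [13].

*Stability and isolation*: Our notion of stability follows Bilu and Linial [14]. The min-cut argument is in the tradition of isolation lemmas [15, 16], and uses the nesting of parametric cuts [17]. For $q=2$ our symmetry is the classical Doob transform. The spanning-forest limit at small bandwidth is known from power watersheds [18]. Landa, Coifman and Kluger [19] use the fact that high-dimensional noise approximately rescales the vertices of a Gaussian kernel.

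## 2 Notation and definitions

Let $V=L\cup U$ and $|V|=n$, with labels $y\in\{\pm1\}^L$ and targets $\tau\in\{\pm1\}^U$. We assume that $U\neq\emptyset$ and that both classes occur in $L$, since otherwise there is nothing to tune. Graphs are complete with positive weights, and $w(A,B)=\sum_{u\in A,v\in B}w_{uv}$. All norms are sup norms unless marked.

For $q=1$, a *cut* is a set $S$ containing the positive and none of the negative labeled vertices. The labeler sets $f=1$ on a cut minimizing $w(S,V\setminus S)$ and $f=-1$ elsewhere, with any fixed rule for ties.

For $q>1$, put $r=q-1$ and $\psi(x)=|x|^r\operatorname{sign}x$. The objective is strictly convex in $f|_U$. Its minimizer $f\in[-1,1]^V$ is the unique extension of $y$ satisfying
$$\sum_v w_{uv}\psi(f_v-f_u)=0\qquad(u\in U).\tag{1}$$
In both cases $A_q$ predicts $+1$ exactly where $f_u\ge0$. Put $q^*=\max\{q,1/r\}$ for $q>1$, and $q^*=1$ for $q=1$.

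**Definition 1** (Graph kernels). Let $\mathcal C\subseteq[0,1]^p$ be the parameter set, and let $R\ge2$, $\eta\in(0,1]$ and $\xi\in[0,1]^V$.

a) Polynomial kernel: $w_{uv}=(b_\rho(u,v)+\eta\xi_u+\eta\xi_v)^d$, where $b_\rho(u,v)\in[1/R,R]$ and $d\ge1$.

b) Gaussian kernel: $\rho=(s,\beta)$ with $s=\sigma^2\in(0,1]$, and $w_{uv}=\exp(-(b_\beta(u,v)+\eta\xi_u+\eta\xi_v)/s)$, where $|b_\beta(u,v)|\le R$. Here we set $d=1$.

In both cases $b$ is any $R$-Lipschitz function of the parameter.

The standard choice of $b$ is a convex combination $\sum_i\beta_i\delta_i$ of similarities or squared distances, plus a bounded nonnegative offset in case (a). The restriction $\sigma\le1$ is a choice of units for a bandwidth that is bounded above.

**Definition 2** (Vertex smoothness). A random instance is *$(\kappa,\eta)$-vertex-smooth* if it can be generated as follows. First a base $\mathcal B=(L,U,y,b)$ is drawn from any distribution. Then $\xi\in[0,1]^V$ is drawn with conditional density at most $\kappa(\mathcal B)$, where $\mathbb E\,\kappa(\mathcal B)\le\kappa$. The targets may depend on both.

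Thus if an event has probability at most $\delta$ under uniform $\xi$ for every base, it has probability at most $\kappa\delta$. Throughout,
$$M=\kappa\,q^*nR^d/\eta,\qquad H=p\ln M.$$

In round $t$ the adversary, knowing the past, chooses a $(\kappa,\eta)$-vertex-smooth distribution, and an instance is drawn from it. The learner sees the instance without its targets and plays $\rho_t$. The loss $l_t(\rho)$ is the fraction of $U$ mislabeled with parameter $\rho$. The regret is $\sum_tl_t(\rho_t)-\min_\rho\sum_tl_t(\rho)$. Except in Section 4.2.3, the targets are revealed after each round.

**Definition 3** (Dispersion [3], with Lipschitz constant zero). The losses are *$\gamma$-dispersed* if for all $\epsilon\ge T^{-\gamma}$,
$$\mathbb E\max_{\|\rho-\rho'\|_2\le\epsilon}|\{t:l_t(\rho)\ne l_t(\rho')\}|=\tilde O(\epsilon T).$$

**Definition 4** (Stability). Weights $w$ are *$\epsilon$-stable* if $A_q$ makes the same predictions for all $w'$ with $\|\ln w'-\ln w\|\le\epsilon$.

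## 3 New general stability-based tools for graph learning

The results of this section concern weighted graphs and involve no kernel. The first shows that $n$ random numbers protect the labeling against perturbations in all $\binom n2$ directions, however widely the weights vary.

**Theorem 5.** *Fix any positive weights $c_{uv}$. Let $x$ be uniform on an axis-parallel cube of side $\ell$ in $\mathbb R^V$, and put $w^x_{uv}=c_{uv}e^{x_u+x_v}$. For every $q\ge1$ and $\epsilon>0$,*
$$\Pr[w^x\text{ is not }\epsilon\text{-stable}]\le700\,n^4(q^*+1/\ell)\,\epsilon.$$
*For $q=1$ and $\epsilon\le\frac12$, the probability is at most $8n^3\epsilon/\ell$.*

*Proof Sketch.* For $q=1$, an unstable cut can be overturned by slightly raising one $x_v$, and the min-cut changes fewer than $2n$ times along any coordinate line. For $q>1$, instability forces some $f_u$ to be near zero. Lemma 6 below moves the set where this happens to many disjoint sets of comparable volume, so that set is small. The full proof is in Appendix A.1. ∎

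**Lemma 6** (Möbius symmetry). *Let $q>1$, let $f$ be the minimizer for $w$, and let $|a|<1$. Put $h=1+af$. Then $\tilde f=(a+f)/(1+af)$ is the minimizer for the weights $\tilde w_{uv}=w_{uv}(h_uh_v)^r$.*

*Proof.* The map $z\mapsto(a+z)/(1+az)$ fixes $\pm1$, so $\tilde f$ extends $y$. Also $\tilde f_v-\tilde f_u=(1-a^2)(f_v-f_u)/(h_uh_v)$. Hence
$$\tilde w_{uv}\psi(\tilde f_v-\tilde f_u)=(1-a^2)^r\,w_{uv}\psi(f_v-f_u),$$
and (1) is preserved. ∎

When the weights are comparable, noise at a single labeled vertex suffices.

**Theorem 7.** *Let $o\in L$ and $0<\mu\le1$. Let $w(x)$, $x\in[0,1]$, be weights in which only the edges at $o$ vary, with each $\ln w_{ou}(x)-\mu x$ nondecreasing. Suppose that at each $x$ any two weights have ratio at most $\Lambda$. For every $q\ge1$, the set of $x$ for which $w(x)$ is not $\epsilon$-stable has measure at most $10n^2\Lambda\epsilon/\mu$.*

*Proof Sketch.* Each prediction is monotone in $x$. A comparison principle traps the solution for any perturbation of $w(x)$ between the solutions at $x\pm5n\Lambda\epsilon/\mu$. See Appendix A.2. ∎

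## 4 Data-driven semi-supervised learning

We first relate vertex smoothness to other noise models, and then treat the online and distributional settings.

### 4.1 Familiar noise is vertex-smooth

**Lemma 8.** *Let the graph be built from convex combinations of $k$ measures $\delta_1,\dots,\delta_k$, and condition on $L,U,y$.*

*(i) Suppose the $m=k\binom n2$ values $\delta_i(u,v)$ are bounded and have joint density at most $\kappa_0\prod_{j=1}^m\nu_j$, where each $\nu_j$ is a unimodal probability density bounded by $\phi$. Then the instance is $(e\kappa_0,\eta)$-vertex-smooth for $\eta\le1/(2m\phi)$.*

*(ii) Suppose each $\delta_i$ is the squared Euclidean distance between fixed points of $\mathbb R^D$, $D\ge2n+1$, perturbed by independent $N(0,\varsigma^2I)$ noise. Truncate the noise by conditioning on a bounded event of probability at least $\frac12$. Then the instance is $(2e,\eta)$-vertex-smooth for $\eta\le2\varsigma^2/(nk)$.*

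*In both cases the base values are within $2\eta$ of the observed values.*

*Proof.* Suppose the similarities are determined by a random vector $Y$ with density $\pi$. Let $\Psi$ be a linear map such that adding $\Psi\xi$ to $Y$ adds $\eta(\xi_u+\xi_v)$ to every $\delta_i(u,v)$. Draw $\xi$ uniformly and independently of $Y$, and take $\bar Y=Y-\Psi\xi$ as the base. The pair $(\bar Y,\xi)$ has density $\pi(\bar y+\Psi\xi)$. So Definition 2 holds with
$$\kappa=\int\sup_{\xi\in[0,1]^V}\pi(\bar y+\Psi\xi)\,d\bar y.$$

(i) Let $Y$ be the array of similarities. The superlevel sets of $\nu_j$ are intervals, so $\int\sup_{0\le a\le2\eta}\nu_j(z+a)\,dz\le1+2\eta\phi$. Thus $\kappa\le\kappa_0(1+1/m)^m\le e\kappa_0$.

(ii) For each measure, project the noise onto an $(n+1)$-dimensional subspace orthogonal to the fixed points. The Gram matrix $W$ of the projections contributes $\varsigma^2(W_{uu}+W_{vv}-2W_{uv})$ to the squared distance, after normalizing to unit variance. It is Wishart with $n+1$ degrees of freedom, so its density $\pi_0$ is proportional to $e^{-\operatorname{tr}W/2}$ on the positive definite cone.

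Let $Y$ consist of these $k$ matrices and the remaining, independent, noise coordinates. Let $\Psi$ add $\theta\operatorname{diag}\xi$ to each matrix, where $\theta=\eta/\varsigma^2$. Raising the diagonal preserves positive definiteness, so
$$\pi_0(\bar W+\theta\operatorname{diag}\xi)\le e^{n\theta/2}\pi_0(\bar W+\theta I).$$
The integral is therefore at most $e^{kn\theta/2}\le e$. Truncation at most doubles the density. ∎

Taking the $\nu_j$ uniform in (i) gives the joint-density assumption of [1]. For polynomial kernels we take the similarities bounded away from zero, as the proof in [1] does, and choose $\eta$ below a quarter of that bound. Part (ii) covers the dimensions of the experiments in [1], where $n=100$ and $D\ge784$. Our Gaussian-kernel results do not cover feature noise in low dimension.

### 4.2 Dispersion and online learning

#### 4.2.1 Dispersion of the loss functions

An instance *splits* a set $K\subseteq\mathcal C$ if its predictions are not the same for all $\rho\in K$.

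**Theorem 9.** *There is an absolute constant $c$ with the following property. A vertex-smooth instance splits a fixed set $K$ of diameter at most $h\le1$ with probability at most*

*(a) $M^ch$ for the polynomial kernel;*

*(b) $M^c\min\{h/s_-^2,\,h^{1/3}\}$ for the Gaussian kernel, where $s_-=\inf\{s:(s,\beta)\in K\}$.*

*In (a), only the offset $\xi_o$ of one labeled vertex needs to be random.*

*Proof.* By the observation after Definition 2, we may fix the base and take $\xi$ uniform. Fix $\rho_0\in K$.

(a) On $K$, the log-weights are within $\epsilon=dR^2h$ of their values at $\rho_0$. Fix all offsets but $\xi_o$, and apply Theorem 7 at $\rho_0$ with $\Lambda=(2R^2)^d$ and $\mu=\eta/(2R)$.

(b) On $K$, the log-weights are within
$$Rh/s_-+(R+2)h/s_-^2\le3Rh/s_-^2$$
of their values at $\rho_0=(s_0,\beta_0)$. Apply Theorem 5 with $x=-\eta\xi/s_0$ and $\ell=\eta/s_0\ge\eta$. This gives the first bound, and also the second when $s_-\ge h^{1/3}$.

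Otherwise $s\le2h^{1/3}$ throughout $K$. Put $\Gamma=n^2(2n)^q$ and $\gamma=2Rh+2h^{1/3}\ln\Gamma$. Given two distinct edges, some vertex lies in exactly one of them. Their values $b_{\beta_0}(u,v)+\eta\xi_u+\eta\xi_v$ are therefore within $\gamma$ with probability at most $2\gamma/\eta$.

So, except with probability $n^4\gamma/\eta\le M^{O(1)}h^{1/3}$, all these values are more than $\gamma$ apart. Then the weights have the same order throughout $K$, and any two differ by a factor of at least $\Gamma$. By Lemma 18 in Appendix A.3, this order determines the predictions. ∎

Let $Z(K)$ be the number of rounds that split $K$. Suppose each of $N$ fixed sets is split in each round with probability at most $\delta$, conditionally on the past. Successive conditioning gives $\mathbb Ee^{Z(K)}\le(1+(e-1)\delta)^T$. By Jensen's inequality,
$$\mathbb E\max_KZ(K)\le\ln\sum_K\mathbb Ee^{Z(K)}\le2\delta T+\ln N.\tag{2}$$

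**Corollary 10.** *The losses are $1$-dispersed for the polynomial kernel, and for the Gaussian kernel on any range $s\ge s_{\min}>0$.*

*Proof.* Every pair at distance at most $\epsilon$ lies in one of at most $(1+1/\epsilon)^p$ fixed cubes of side $2\epsilon$. Apply Theorem 9 and (2). ∎

*Remark 1* (Number of pieces). Consider min-cut with the bandwidth as the only parameter. By Theorem 5, a short interval $[s,s+h]$ is split with probability at most $16\kappa n^3Rh/(\eta s)$. Sum over finer and finer partitions and apply Fatou's lemma. The expected number of changes of labeling on $[s_{\min},1]$ is then at most $16\kappa n^3R\eta^{-1}\ln(1/s_{\min})$. Without noise there can be $2^{\Omega(n)}$ changes [1].

#### 4.2.2 Learning several parameters with optimal regret

Assume $T\ge H$, since otherwise the regret bound below is trivial. Let $J$ be the least integer with $4^J\ge\sqrt{T/H}$, and put $\Pi_0=\{\mathcal C\}$. For $j\ge1$, let $h_j$ be the largest power of two with $M^ch_j^{1/3}\le4^{-j}$, and let $\Pi_j$ be the partition of $\mathcal C$ by dyadic cubes of side $h_j$.

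These partitions form a tree, with $\ln|\Pi_j|=O((j+1)H)$. By Theorem 9, each round splits a given cell of $\Pi_j$ with conditional probability at most $4^{-j}$. Fix a point $\rho_K$ in each leaf $K\in\Pi_J$. Such points are easy to find when $\mathcal C$ is a polytope.

> **Algorithm 1** (Multiscale graph learning). Give every cell weight 1, and put $\lambda_j=2^j\sqrt{H/T}$. In round $t$:
>
> 1. Descend from the root, choosing each child with probability proportional to its weight. Play $\rho_K$ for the leaf $K$ reached.
> 2. Set $\bar l_t(K)=l_t(\rho_K)$ at each leaf. At every other cell, let $\bar l_t$ be the weighted average of $\bar l_t$ over its children.
> 3. For each $j<J$, multiply the weight of each $K\in\Pi_{j+1}$ by $e^{-\lambda_j\bar l_t(K)}$.

**Theorem 11** (Main theorem). *For either kernel of Definition 1, every $q\in[1,\infty)$, and every adaptive $(\kappa,\eta)$-vertex-smooth adversary, Algorithm 1 has expected regret*
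$$O\big(\sqrt{pT\ln M}\big).$$
*It uses $(MT)^{O(p)}$ calls to $A_q$ and arithmetic operations per round. The implied constants are absolute. For the polynomial kernel, a random offset at a single labeled vertex suffices.*

*Proof.* The cost follows from the size of the tree. The expected loss in round $t$ is $\mathbb E\,\bar l_t(\mathcal C)$. Let $K_0\supseteq\dots\supseteq K_J$ be the cells containing a best parameter $\rho^*$ in hindsight.

On every sequence of $T'$ loss vectors in $[0,1]^N$, exponential weights with step $\lambda$ has regret at most $(\ln N)/\lambda+\lambda T'/8$ [20, Theorem 2.2]. In a round that does not split $K_j$, all its children have the same loss, so that round can be ignored. Hence
$$\sum_t\big(\bar l_t(K_j)-\bar l_t(K_{j+1})\big)\le\frac{\ln|\Pi_{j+1}|}{\lambda_j}+\frac{\lambda_j}8Z(K_j).$$
Also $\sum_t(\bar l_t(K_J)-l_t(\rho^*))\le Z(K_J)$.

Add these inequalities, and bound $Z(K_j)$ by its maximum over $\Pi_j$ using (2). Up to an absolute constant, the expected regret is at most
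$$\sum_{j<J}\Big((j+2)2^{-j}\sqrt{HT}+(j+1)2^jH\sqrt{H/T}\Big)+4^{-J}T+(J+1)H.$$
Both $J2^J$ and $J+1$ are at most $4^J$, and $\sqrt{T/H}\le4^J\le4\sqrt{T/H}$. The total is therefore $O(\sqrt{HT})$. ∎

For $q=1$ a call is one maximum flow, and for $q=2$ it is one linear system.

The proof uses only that the losses lie in $[0,1]$ and are constant on unsplit cells. Suppose $g_t:\mathcal C\to[-1,1]$ is constant on unsplit cells and has mean zero given the past. Run on the losses $(1-g_t)/2$, Algorithm 1 has expected total loss $T/2$. Its regret bound then reads
$$\mathbb E\sup_\rho\sum_tg_t(\rho)=O(\sqrt{HT}).\tag{3}$$

#### 4.2.3 Partial feedback and efficient algorithms

Revealing every target is at odds with the purpose of semi-supervised learning. Much less feedback is enough.

**Theorem 12.** *In the setting of Theorem 11, the following hold with cost $(MT)^{O(p)}$ per round.*

*(i) If only the target of one uniformly random vertex of $U$ is revealed in each round, expected regret $O(\sqrt{pT\ln M})$ is achievable.*

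*(ii) If only $l_t(\rho_t)$ is revealed, and the instances do not depend on the learner's choices, expected regret $O(\sqrt{npT\ln(MT)})$ is achievable.*

*Proof.* (i) Run Algorithm 1 on the error $\hat l_t$ at the revealed vertex, which is an unbiased estimate of $l_t$. We have
$$\min_\rho\sum_t\hat l_t\le\min_\rho\sum_tl_t+\sup_\rho\sum_t(\hat l_t-l_t).$$
Now apply Theorem 11 to $\hat l_t$, and (3) to $\hat l_t-l_t$.

(ii) Take the first partition $\Pi_j$ with $4^{-j}\le1/T$. It has $N=(MT)^{O(p)}$ cells. By (2), restricting to one point per cell costs at most $2+\ln N$ in expectation. Condition on the instances.

The learner can compute the predictions $\hat y_i\in\{\pm1\}^U$ of each point $i$. The loss $\frac12-\langle\hat y_i,\tau\rangle/(2|U|)$ is linear in $\varphi_i=(1,\hat y_i)$, which has dimension at most $n$. We can therefore use the linear bandit estimator of [21].

For a distribution $P$ write $\Sigma_P=\sum_iP_i\varphi_i\varphi_i^\top$, with inverses taken on the span of the $\varphi_i$. In each round, compute a distribution $\pi$ with $\varphi_i^\top\Sigma_\pi^{-1}\varphi_i\le2n$ for all $i$. One exists by the Kiefer–Wolfowitz theorem and can be found in polynomial time [22, Chapter 21].

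Let $Q$ be the exponential weights distribution with step $\lambda=\sqrt{\ln N/(nT)}$. Put $\gamma=2n\lambda$, and assume $\gamma\le\frac12$, since otherwise the claim is trivial. Draw $I$ from $P=(1-\gamma)Q+\gamma\pi$ and update with
$$\hat l(i)=\varphi_i^\top\Sigma_P^{-1}\varphi_I\,l_t(I).$$
This estimate is unbiased. Since $\Sigma_P\succeq\gamma\Sigma_\pi$, it satisfies $|\lambda\hat l(i)|\le1$. Moreover,
$$\mathbb E\sum_iQ_i\hat l(i)^2\le2\sum_iP_i\varphi_i^\top\Sigma_P^{-1}\varphi_i\le2n.$$
The usual potential argument, with $e^{-z}\le1-z+z^2$ for $|z|\le1$, bounds the expected regret by $(\ln N)/\lambda+2\lambda nT+\gamma T=O(\sqrt{nT\ln N})$. ∎

For comparison, the general bandit bound under dispersion grows as $T^{(p+1)/(p+2)}$ [2]. The semi-bandit bound used in [1] grows with the square root of the number of pieces.

### 4.3 Distributional setting

**Theorem 13.** *For $T$ independent instances from one vertex-smooth distribution, empirical risk minimization has expected excess loss $O(\sqrt{p\ln M/T})$.*

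*Proof.* Apply (3) to $g_t=\varepsilon_tl_t$, with independent random signs $\varepsilon_t$. This bounds the expected Rademacher complexity by $O(\sqrt{H/T})$, and symmetrization gives the claim. ∎

For min-cut the number of instances needed is thus logarithmic in $n$, although the pseudo-dimension is $\Omega(n)$ [1].

## 5 Lower bounds

Both bounds use the Gaussian kernel with a convex combination of $p$ measures, uniform $\xi$ (so $\kappa=1$), and the polytope
$$\mathcal C_0=\{(s,\beta):\theta_i:=\beta_i/s\in[1.1,1.6]\text{ for }i=1,\dots,p\}.$$
Every $\theta$ in this box occurs. With $z_i=e^{-\theta_i}\in[\frac15,\frac13]$, the weights are
$$w_{uv}=\chi_u\chi_v\prod_iz_i^{\delta_i(u,v)},\qquad\chi_u=e^{-\eta\xi_u/s}\in[e^{-2p\eta},1].\tag{4}$$

**Theorem 14.** *Fix $q\ge1$. Let $n=4$, $R=2p$, $\eta\le(40p)^{-2}$ and $T\ge p\log_2(1/\eta)$. Every learner on $\mathcal C_0$ has expected regret $\Omega(\sqrt{pT\ln M})$ against some vertex-smooth adversary.*

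*Proof.* Take one unlabeled vertex $u$, two positive vertices and one negative vertex. For every $q$, the prediction is the class with the larger total weight to $u$.

Given $i\le p$ and $a\in[1.1,1.6]$, let all measures equal 1, except that $\delta_i=1+(\ln2)/a$ between $u$ and the positive vertices. By (4), the log-ratio of the two totals is within $2p\eta$ of $(1-\theta_i/a)\ln2$. So whenever $|a-\theta_i|\ge5p\eta$, the prediction is $\operatorname{sign}(a-\theta_i)$, whatever the noise.

Restrict each coordinate of the comparator to a grid of spacing $10p\eta$, and let $a$ range over the midpoints. This gives $p$ separate threshold classes, of total Littlestone dimension $\Theta(p\log(1/\eta))=\Theta(p\ln M)$. A class of Littlestone dimension $k\le T$ forces expected regret $\Omega(\sqrt{kT})$ on every predictor [23]. ∎

The randomized Exponential Time Hypothesis states that, for some $c_1>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{c_1N})$.

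**Theorem 15.** *Under this hypothesis there is $c_0>0$ such that, for every fixed $p$, no learner for min-cut on $\mathcal C_0$ has both expected regret $\operatorname{poly}(n,R,\log\frac1\eta)\,T^{1-\Omega(1)}$ and running time $\operatorname{poly}(n,R,T)\,\eta^{-c_0p}$.*

*Proof Sketch.* With rapidly decreasing weights, a min-cut evaluates a monotone threshold circuit. Our circuit extracts $N/p$ bits from each parameter and tests whether they satisfy a formula. Storing each bit in two oppositely labeled vertices is an idea from the pseudo-dimension lower bound of [1]. See Appendix B. ∎

## Appendix

## A Stability of graph labelings

We start with one comparison lemma for each kind of labeler.

**Lemma 16.** *Let $S$ and $S'$ be min-cuts for $w$ and $w'$ respectively. Put $P=S'\setminus S$, $A=S\cap S'$ and $B=V\setminus(S\cup S')$. Then $w(P,A)\le w(P,B)$ and $w'(P,B)\le w'(P,A)$.*

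*Proof.* Comparing $S$ with $S\cup P$ gives $w(P,A)\le w(P,S)\le w(P,B)$. Comparing $S'$ with $A$ gives $w'(P,B)\le w'(P,V\setminus S')\le w'(P,A)$. ∎

For $q>1$, summing (1) over a set $P\subseteq U$ cancels the internal edges and gives
$$\sum_{u\in P,\,v\notin P}w_{uv}\psi(f_u-f_v)=0.\tag{5}$$

**Lemma 17.** *Let $q>1$ and $\|\ln w'-\ln w\|\le\epsilon$. The corresponding minimizers satisfy $\|f'-f\|\le2n\epsilon/r$.*

*Proof.* Put $g=f'-f$ and $\gamma=2(e^{\epsilon/r}-1)$, and suppose $\max g>n\gamma$. Since $g=0$ on $L$, the sorted nonnegative values of $g$ have a gap larger than $\gamma$. The vertices above this gap form a nonempty set $P\subseteq U$.

For $u\in P$ and $v\notin P$, the bound $|f_u-f_v|\le2$ gives
$$f'_u-f'_v>f_u-f_v+\gamma\ge(w_{uv}/w'_{uv})^{1/r}(f_u-f_v).$$
Hence $w'_{uv}\psi(f'_u-f'_v)>w_{uv}\psi(f_u-f_v)$. This is impossible, because both sides sum to zero by (5).

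By symmetry, $\|g\|\le2n(e^{\epsilon/r}-1)$. Apply this to $k$ equal steps from $\ln w$ to $\ln w'$, and let $k\to\infty$. ∎

### A.1 Proof of Theorem 5

**Min-cut.** We prove the second bound. It implies the first, which is trivial for $\epsilon>\frac12$.

Fix $v$ and all coordinates except $x_v$. The value of each cut is affine in $e^{x_v}$, so the minimum value is concave and piecewise affine in $e^{x_v}$. We claim that it has at most $2n$ pieces.

Choose a min-cut at an interior point of each piece. These cuts are distinct. Suppose two of them, $S$ and $S'$, both contain $v$, with $S$ belonging to the larger value of $x_v$. If $P=S'\setminus S$ were nonempty, then $v\in A$ and Lemma 16 would give
$$w(P,B)=w'(P,B)\le w'(P,A)<w(P,A)\le w(P,B).$$
So the chosen cuts containing $v$ form a chain. Exchanging the classes shows the same for those avoiding $v$. Each chain has at most $|U|+1\le n$ members, which proves the claim.

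Now suppose $w=w^x$ is not $\epsilon$-stable. Let $S$ be its min-cut, and let $S'\ne S$ be the min-cut of a permitted perturbation. Exchanging the classes if necessary, assume $P=S'\setminus S\neq\emptyset$. By Lemma 16,
$$w(P,B)\le e^{2\epsilon}w(P,S)<(1+4\epsilon)\,w(P,S).$$
Choose $v\in S$ with $w(P,v)\ge w(P,S)/n$. Raising $x_v$ by $4n\epsilon$ multiplies $w(P,S)$ by at least $1+4\epsilon$ and leaves $w(P,B)$ unchanged. After this change, $S\cup P$ is strictly cheaper than $S$.

A cut that is optimal at an interior point of a piece is optimal on the whole piece. So $[x_v,x_v+4n\epsilon]$ contains a breakpoint. Given the other coordinates, this has probability at most $2n\cdot4n\epsilon/\ell$. A union bound over $v$ gives $8n^3\epsilon/\ell$.

**The case $q>1$.** Let $Q$ be the cube, and write $f(x)$ for the minimizer for $w^x$. Define
$$a_0=\min\Big\{\frac1{16n^2},\frac{\ell}{4rn}\Big\},\qquad\Phi_a(x)=x+r\ln(1+af(x))\quad(0\le a\le a_0),$$
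with the logarithm taken coordinatewise. By Lemma 6,
$$f(\Phi_a(x))=\frac{a+f(x)}{1+af(x)}.\tag{6}$$

By Lemma 17, $x\mapsto f(x)$ is $(4n/r)$-Lipschitz. The function $z\mapsto\ln(1+az)$ is $2a$-Lipschitz on $[-1,1]$. Hence $\Phi_a-\mathrm{id}$ has Lipschitz constant at most $8na\le1/(2n)$, and norm at most $2ra\le\ell/(2n)$. This has two consequences.

- Every $\Phi_a(Q)$ lies in the concentric cube of side $(1+1/n)\ell$, which has volume at most $e\ell^n$.
- The map $\Phi_a$ is injective, with a $(1-\frac1{2n})^{-1}$-Lipschitz inverse. So every compact $E$ has $\operatorname{vol}\Phi_a(E)\ge(1-\frac1{2n})^n\operatorname{vol}E\ge\frac12\operatorname{vol}E$.

Fix $u\in U$ and $\theta>0$, and let $E=\{x\in Q:|f_u(x)|\le\theta\}$. For $x\in E$, equation (6) gives
$$|f_u(\Phi_a(x))-a|=\frac{(1-a^2)|f_u(x)|}{1+af_u(x)}\le(1+a)\theta<2\theta.$$
The sets $\Phi_a(E)$, for $a\in\{0,4\theta,8\theta,\dots\}\cap[0,a_0]$, are therefore disjoint. There are at least $a_0/(4\theta)$ of them, so $\operatorname{vol}E/\ell^n\le8e\theta/a_0$.

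By Lemma 17, $w^x$ is $\epsilon$-stable unless $|f_u(x)|\le2n\epsilon/r$ for some $u$. The probability of instability is thus at most
$$n\cdot8e\cdot\frac{2n\epsilon}r\Big(16n^2+\frac{4rn}\ell\Big)\le700\,n^4\Big(\frac1r+\frac1\ell\Big)\epsilon.\qquad∎$$

### A.2 Proof of Theorem 7

Assume $y_o=1$. If $y_o=-1$, the same argument applies to $-f$.

*Claim.* Let any two weights of $w'$ have ratio at most $\Lambda'$, and let $\epsilon\ge0$. Suppose $w''$ is within a factor $e^{\pm\epsilon}$ of $w'$ on the edges avoiding $o$. Suppose also that $w''_{ou}\ge(1+\gamma)w'_{ou}$ for all $u$, where $\gamma>2n\Lambda'(e^\epsilon-1)$. Then the minimizers satisfy $f''\ge f'$.

For $q=1$, suppose $P=S'\setminus S''$ is nonempty, and apply Lemma 16 with $w=w''$. Since $o\in A$,
$$0\ge w''(P,A)-w''(P,B)\ge\big[w'(P,A)-w'(P,B)\big]+\gamma w'(P,o)-(e^\epsilon-1)\,w'(P,A\cup B).$$
The bracket is nonnegative, and $w'(P,A\cup B)\le n\Lambda'w'(P,o)$. So the right side is positive, a contradiction.

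For $q>1$, the positive and negative terms of (1) balance. Hence, for $u\in U$,
$$\sum_vw'_{uv}|\psi(f'_v-f'_u)|\le2n\Lambda'w'_{uo}(1-f'_u)^r.$$
Subtracting (1) for $w'$, we obtain
$$\sum_vw''_{uv}\psi(f'_v-f'_u)\ge\big(\gamma-2n\Lambda'(e^\epsilon-1)\big)w'_{uo}(1-f'_u)^r\ge0.\tag{7}$$
Suppose $f'-f''$ has a positive maximum, necessarily at some $u\in U$. Then $f'_v-f'_u\le f''_v-f''_u$ for all $v$, strictly for $v\in L$. By (1) for $w''$, the left side of (7) is negative. This contradiction proves the claim.

Taking $\epsilon=0$ shows that each prediction is monotone in $x$, and so changes at no more than one point.

Now let $0<\epsilon\le\frac14$, since the theorem is trivial for larger $\epsilon$. Put $\delta=5n\Lambda\epsilon/\mu$. Let $x\in[\delta,1-\delta]$ and $\|\ln w'-\ln w(x)\|\le\epsilon$. The claim applies to the pairs $(w(x-\delta),w')$ and $(w',w(x+\delta))$, with $\Lambda'=e^{2\epsilon}\Lambda$ and $\gamma=\mu\delta-\epsilon\ge4n\Lambda\epsilon$. Indeed, $e^{2\epsilon}(e^\epsilon-1)<2\epsilon$ in this range.

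Thus $f(x-\delta)\le f'\le f(x+\delta)$. So $w(x)$ is stable unless $x$ is within $\delta$ of an endpoint of $[0,1]$ or of one of at most $|U|$ change points. These $x$ have measure at most $2\delta(|U|+1)\le10n^2\Lambda\epsilon/\mu$. ∎

### A.3 Well-separated weights

**Lemma 18.** *If the weights of any two distinct edges differ by a factor of at least $\Gamma=n^2(2n)^q$, the predictions of $A_q$ depend only on the order of the weights.*

*Proof.* Process the edges in decreasing order of weight. Keep an edge if it joins two components, at least one of which has no labeled vertex. The resulting forest depends only on the order, and each of its trees has exactly one labeled vertex. We show that the whole tree receives that vertex's label.

Suppose $e=uv$ is kept, and let $P\subseteq U$ be an unlabeled component that it joins. Then $e$ is the heaviest edge leaving $P$, since a heavier one would have been kept earlier. The other edges leaving $P$ have total weight at most $n^2w_e/\Gamma$.

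For $q=1$, take a maximum flow between the two classes. Conservation on $P$ shows that $e$ is not saturated, so no min-cut separates $u$ from $v$.

For $q>1$, equation (5) gives $|f_u-f_v|\le2(n^2/\Gamma)^{1/r}\le1/n$. Paths have fewer than $n$ edges, so $f$ differs from the tree's label by less than 1 throughout the tree. ∎

## B Proof of Theorem 15

Take a 3-CNF formula with $m$ clauses and $N=pk$ variables $x_{ij}$, for $i\le p$ and $j\le k$. Put $\zeta=5^{-(k+3)}$.

*Gates.* The unlabeled vertices are gates, numbered $g=1,\dots,G$. Gate $g$ has a field
$$h_g(f)=\sum_vm_{gv}f_v,$$
where $v$ ranges over some labeled vertices and earlier gates, and each $m_{gv}\le1$ is a monomial in $z$. Terms not involving gates are supplied by labeled vertices, one for each signed monomial.

Give each input edge $gv$ base weight $z_1^{\omega g}m_{gv}$, and give all other pairs base weight $z_1^{\omega(G+1)}$. By (4),
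$$\Big|\frac1{\chi_gz_1^{\omega g}}\sum_vw_{gv}f_v-h_g(f)\Big|\le n3^{-\omega}+2np\eta\le\zeta,$$
for $\eta=\zeta/(4np)$ and a suitable $\omega=O(k+\log n)$. Flipping one vertex cannot improve a min-cut. So in every min-cut, for every value of the noise,
$$h_g(f)>\zeta\ \Rightarrow\ f_g=1,\qquad h_g(f)<-\zeta\ \Rightarrow\ f_g=-1.\tag{8}$$

*The circuit.* First come gates $X_{ij}$ and $Y_{ij}$ for the literals $x_{ij}$ and $\neg x_{ij}$, in order of $j$. Their fields are
$$h_{X_{ij}}=(4z_i-1)+\sum_{l<j}z_i^{l+1}f_{Y_{il}}-z_i^{k+2},$$
$$h_{Y_{ij}}=(1-4z_i)+\sum_{l<j}z_i^{l+1}f_{X_{il}}-z_i^{k+2}.$$
Next, each clause with $a$ distinct literals has a gate whose field is the sum of its literal gates plus $a-1$. Last come output gates, each with field equal to the sum of the clause gates minus $(m-1)$. We use enough output gates to make up three quarters of $U$. All targets are $+1$. The quantities $n$, $R$ and $\log(1/\eta)$ are polynomial in $N$.

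*Satisfiable formulas.* Let $(a_{ij})\in\{\pm1\}^N$ be a satisfying assignment. The function $4z-1-\sum_{l\le k}a_{il}z^{l+1}$ is negative at $e^{-1.6}$ and positive at $e^{-1.1}$. Let $z_i$ be a root between them.

Suppose inductively that $f_{X_{il}}=-f_{Y_{il}}=a_{il}$ for $l<j$. Then the two fields at step $j$ are
$$\pm\sum_{l=j}^ka_{il}z_i^{l+1}-z_i^{k+2}.$$
Since $z_i\le\frac13$, the sum has sign $a_{ij}$ and magnitude at least $z_i^{j+1}/2$. Both fields therefore have the intended sign, with magnitude at least $z_i^{k+1}/6>\zeta$. By (8), the literal gates reproduce the assignment, and all clause and output gates are positive. This parameter has loss at most $\frac14$, whatever the noise.

*Testing a parameter.* Given any $\rho\in\mathcal C_0$, define $\hat f$ gate by gate. Compute $h_g(\hat f)$ to within $\zeta$, and set $\hat f_g=1$ exactly when the result is at least $-2\zeta$. Accept $\rho$ if some output gate is positive. This takes polynomial time.

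Fields are nondecreasing in the earlier gates. So (8) and induction give $\hat f\ge f$ for every min-cut $f$ under any noise. A rejected parameter therefore has loss at least $\frac34$.

On the other hand, $\hat f_g=1$ implies $h_g(\hat f)\ge-3\zeta$. If no earlier pair $X_{il},Y_{il}$ is doubly positive, then
$$h_{X_{ij}}(\hat f)+h_{Y_{ij}}(\hat f)\le-2z_i^{k+2}\le-10\zeta.$$
By induction, no pair is doubly positive. A positive output requires all clause gates to be positive, and each of those requires a positive literal. So acceptance implies that the formula is satisfiable.

*The reduction.* Give the learner $T$ copies of the instance with fresh noise, generating the bits of the noise as they are read. Choose $T=\operatorname{poly}(N)$ so that the regret bound is at most $T/8$. Accept if any played parameter is accepted.

An unsatisfiable formula is never accepted. For a satisfiable formula the expected total loss is at most $3T/8$, so all rounds are rejected with probability at most $\frac12$. For fixed $p$, the running time is
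$$\operatorname{poly}(N)\,\eta^{-c_0p}=\operatorname{poly}(N)\,5^{c_0N}.$$
Repeating twice gives a bounded-error algorithm, which contradicts the hypothesis when $c_0<c_1/\log_25$. ∎
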